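\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\ec}{\epsilon_{\mathrm{cen}}}
\newcommand{\eg}{\epsilon_{\mathrm{gap}}}
\newcommand{\detp}{\operatorname{det}_{+}}

\title{The Price of Aggregating Local Solutions in\\ Distributed Stochastic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ machines, each of which holds $n$ samples from a centered Gaussian distribution and reports the leading eigenvector of its own sample. We determine how well the leading population eigenvector can be estimated from these reports, up to universal constants, for every spectrum $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and every $n\ge5$. The optimal error is the centralized error multiplied by
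\[
\kappa=n\Big(1-\frac{\lambda_1}{\omega}\Big)^2,\qquad\text{where $\omega>\lambda_1$ solves}\quad\sum_{j=1}^d\frac{\lambda_j^2}{(\omega-\lambda_j)^2}=n .
\]
No aggregation rule does better, even if it knows the spectrum and also receives the local leading eigenvalues. Once the number of machines exceeds an explicit threshold, the bound is attained by averaging the local projection matrices, a heuristic of Garber, Shamir and Srebro. The local solutions need not be accurate: the result holds above, at and below the spectral phase transition of a single machine. We also show that, for general bounded distributions, the local eigenvectors may carry no information at all.
\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) summarizes a distribution over $\R^d$ with covariance matrix $\Sigma$ by its directions of largest variance. The first such direction, $v_1$, solves
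\begin{equation}\label{eq:pca}
\max_{\|w\|=1}w^\top\Sigma w .
\end{equation}
Given a sample, the usual estimate of $v_1$ is the empirical risk minimizer (ERM), which solves \eqref{eq:pca} with the sample covariance in place of $\Sigma$.

In this work the sample is split between $m$ machines with $n$ points each. The simplest use of such a system is to let every machine solve its own problem and then combine the solutions. For smooth and strongly convex objectives, averaging them matches the centralized error when $n$ is large \cite{ZDW}. Garber, Shamir and Srebro \cite{GSS} asked how local estimators should be aggregated when the objective is not convex, and took \eqref{eq:pca} as the first case. They proved that plain averaging fails, and that averaging after aligning signs succeeds for large $n$. They also proposed taking the leading eigenvector of the average of the local projection matrices. This did markedly better in their experiments, and they left its analysis open. Fan et al.\ \cite{FWWZ} independently introduced this estimator, and analyzed it when each local solution is already close to $v_1$.

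These analyses, like those of related schemes \cite{BW,CBD}, are perturbative. They say little when a single machine has too few samples to locate $v_1$, which is the situation in which pooling matters most. Li, Zhang and Zhou \cite{LZZ} computed the asymptotic loss of projection averaging in the spiked model above the BBP phase transition \cite{BBP,Paul} of a single machine. Their expression diverges at the transition, and they give no guarantee for this estimator below it. Two questions remain. How much is lost, for a given $\Sigma$ and $n$, by keeping only the local solutions? Can a better aggregation rule lose less?

We answer both questions for Gaussian data. A local solution is worth $n/\kappa$ samples, up to universal constants, where $\kappa$ is the explicit factor in the abstract. With enough machines, projection averaging extracts this much information without knowing anything about $\Sigma$, and no rule extracts more. Projection averaging is therefore optimal for each spectrum separately.

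The upper bound rests on a sharp estimate of the eigengap of the expected local projection matrix. The lower bound rests on a sharp estimate of the Fisher information of a local leading eigenpair. Both need the size of each coordinate of a local solution, in regimes where it is far from $v_1$. We obtain these sizes by varying one population eigenvalue, and combining convexity with an exact differential identity.

Several ingredients have antecedents. The equation for $\omega$ locates the spectral edge in random matrix theory \cite{EK}. Our differential identity is related to the equations of Muirhead \cite{Mui} and of Bloemendal and Vir\'ag \cite{BV}. Perturbing one parameter near its critical value is an idea from last-passage percolation \cite{BCS}. Defining a soft spectral edge by the trace of a resolvent comes from the barrier method \cite{BSS}. The passage from Fisher information to risk is Wahl's equivariant Cram\'er--Rao argument \cite{Wahl}.

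\section{Preliminaries}

\subsection{Notation and problem setting}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|Y\|_q=(\E|Y|^q)^{1/q}$ for a random variable $Y$, and $e_j$ for the standard basis vectors. The letters $c,C$ denote positive universal constants that may change between lines, and $C_q$ may depend on $q$. We write $A\asymp A'$ for $cA'\le A\le CA'$.

Let $d\ge2$ and $n\ge5$. Let $\Sigma$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$, eigengap $\delta=\lambda_1-\lambda_2$ and trace $b$. Each machine independently holds a matrix $X\in\R^{d\times n}$ with i.i.d.\ $\mathcal N(0,\Sigma)$ columns. Let $\ell$ be the leading eigenvalue of $S=XX^\top$, which is almost surely simple. Let $u$ be the corresponding unit eigenvector, with a uniformly random sign. We write $(\ell^{(i)},u^{(i)})$ for the pair on machine $i$.

An \emph{aggregation rule} is any measurable, possibly randomized, map from these $m$ pairs to a unit vector $w$. Its risk is $\risk(w)=\E[1-(w^\top v_1)^2]$. \emph{Projection averaging} returns a leading unit eigenvector $\bar w$ of
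\[
\bar P=\frac1m\sum_{i=1}^m u^{(i)}u^{(i)\top}.
\]

\subsubsection{The centralized solution}

Define
\[
\ec=\frac1{mn}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2},\qquad
\eg=\frac1{mn}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\delta^2},
\]
so that $\ec\le\eg\le d\,\ec$. With access to all $mn$ points, the minimax risk over covariances with the given spectrum is of order $\min\{1,\ec\}$. The lower bound is in \cite[Theorem 3 and Remark 7]{Wahl}. The upper bound, for the centralized ERM, is \eqref{eq:local} below with $mn$ in place of $n$.

\subsubsection{The aggregation factor}

It is convenient to work with $B=\Sigma^{-1}$ and $\beta_j=1/\lambda_j$. The function
\[
\Phi(t)=\frac nt+\sum_{j}\frac1{\beta_j-t},\qquad 0<t<\min_j\beta_j,
\]
is strictly convex. Let $\phi$ be its minimizer, and set
\[
N=\Phi(\phi),\qquad\eta_j=\beta_j-\phi,\qquad\Delta_j=\beta_j-\beta_1,\qquad\pi_j=\frac{\beta_j}{N\eta_j^2}.
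\]
The equation $\Phi'(\phi)=0$ reads $\sum_j\eta_j^{-2}=n/\phi^2$. Hence $\phi=1/\omega$ and $\kappa=n\eta_1^2/\beta_1^2$. Subtracting the tangent at $\phi$ from each term of $\Phi$ gives
\begin{equation}\label{eq:breg}
\Phi(t)-N=(t-\phi)^2\sum_j\frac1{\eta_j^2}\Big(\frac1t+\frac1{\beta_j-t}\Big)=(t-\phi)^2\sum_j\frac{\beta_j}{t(\beta_j-t)\eta_j^2}.
\end{equation}
We will also use
\begin{equation}\label{eq:basic}
n\lambda_1+b\le N\le2(n\lambda_1+b),\qquad\frac{\beta_j}{\eta_j}\le\frac{\beta_1}{\eta_1},\qquad\frac14\le\kappa\le\min\Big\{n,\sum_j\frac{\lambda_j^2}{\lambda_1^2}\Big\}.
\end{equation}
The upper bound on $N$ follows from $N\le\Phi(\beta_1/2)$. The bounds on $\kappa$ follow from $\sqrt n\,\eta_1\ge\max\{\phi,\eta_1\}\ge\beta_1/2$ and from $\kappa=(\phi/\beta_1)^2\sum_j\eta_1^2/\eta_j^2$. The last formula shows that $\kappa$ is a weighted count of the eigenvalues that compete with $\lambda_1$ at sample size $n$.

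\subsection{Informal statement of main results and previous guarantees}

Table \ref{tab} compares our results with earlier ones.

\begin{table}[ht]
\centering\footnotesize\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Method & Requirement & Error\\\hline
Centralized ERM & none & $O(\ec)$\\\hline
Sign fixing \cite{GSS} & squared norms at most $b$ & $\tilde O\big(\frac{b^2}{\delta^2mn}+\frac{b^4}{\delta^4n^2}\big)$\\\hline
Projection averaging \cite{FWWZ} & $n\ge b/\lambda_1$ and $\E(u^\top v_1)^2\ge3/4$ & $O\big(\frac{\lambda_1b}{\delta^2mn}\big)$\\\hline
Projection averaging (Thm.~\ref{thm:up}) & $\kappa\,\eg\ln(2d)\le c_0$ & $O(\kappa\,\ec)$\\\hline
Every aggregation rule (Thm.~\ref{thm:low}) & none & $\Omega(\min\{1,\kappa\,\ec\})$\\\hline
\end{tabular}
\caption{All rows except the second are stated for Gaussian data. The requirement of Theorem \ref{thm:up} holds for every $n\ge5$ once $m$ is large enough. The notation $\tilde O$ hides logarithms.}\label{tab}
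\end{table}

\subsubsection{Main results}

\paragraph{The optimal error for every spectrum.} Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Theorems \ref{thm:up} and \ref{thm:low} show that, whenever $\kappa\,\eg\ln(2d)\le c_0$,
\[
\inf_{\text{rules }w}\ \sup_{\Sigma=O\Lambda O^\top,\ O\text{ orthogonal}}\risk(w)\ \asymp\ \risk(\bar w)\ \asymp\ \kappa\,\ec .
\]
The lower bound holds for all $m$, so a small error is impossible unless $\kappa\,\ec$ is small. Our requirement on $m$ is stronger than this necessary one by the factor $\ln(2d)\,\eg/\ec$. We do not determine the risk in the intermediate range of $m$.

\paragraph{When aggregation costs only a constant.} The centralized rate is attainable exactly when $\kappa=O(1)$. This can happen with poor local solutions, in two ways. First, \eqref{eq:basic} bounds $\kappa$ without reference to the eigengap. For the spectrum used in the experiments of \cite{GSS}, it gives $\kappa<4.4$ for every $n$. Second, the equation for $\omega$ gives
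\[
\kappa\le\frac1{1-\alpha}\qquad\text{whenever}\qquad\alpha:=\frac1n\sum_{j\ge2}\frac{\lambda_j^2}{(\lambda_1-\lambda_j)^2}<1 .
\]
For instance, fix $n$, take $\lambda_1=1$ and $\lambda_j=d^{-2/3}$ for $j\ge2$, and let $d\to\infty$. Then $\kappa=O(1)$, although by \eqref{eq:mom} below each local solution becomes orthogonal to $v_1$.

\paragraph{Across the phase transition.} Take $d=n+1$, $\lambda_1=1+\theta$ with $0<\theta\le2$, and all other eigenvalues equal to $1$. The local phase transition is at $\theta=1$. With $\xi=\omega-\lambda_1$ we have $\kappa\asymp n\xi^2$ and $1/(n\xi^2)\asymp\xi+\theta-1$. Therefore
\[
\kappa\asymp\begin{cases}1/(\theta-1)&\text{if }\theta\ge1+n^{-1/3},\\ n^{1/3}&\text{if }|\theta-1|\le n^{-1/3},\\ n(1-\theta)^2&\text{if }\theta\le1-n^{-1/3}.\end{cases}
\]
Aggregation thus remains consistent below the transition, at a cost that grows to order $n$. In this example $\eg=\ec$.

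\paragraph{A distributional assumption is needed.} For the bounded distributions of \cite{GSS}, every rule based on the local eigenvectors can fail for all $m$ when $n$ is a small multiple of $b^2/\delta^2$ (Theorem \ref{thm:non}).

\subsubsection{Previous guarantees}

\paragraph{One-round methods.} The bound of \cite{FWWZ} covers several components and non-Gaussian symmetric distributions. It needs local accuracy in order to know that $v_1$ is the \emph{leading} eigenvector of $\E[uu^\top]$. Lemma \ref{lem:gap} removes this need for Gaussian data. In the spiked example with fixed $\theta>1$, the asymptotic loss factor found in \cite{LZZ} is $1/(1-\theta^{-2})$, which is exactly the limit of $\kappa$. Our lower bound shows that a loss of this order is forced by the messages themselves. It does not apply to other messages, or to multi-round methods such as those in \cite{GSS,CLLY,LZZ}.

\paragraph{Sample eigenvectors.} Overlaps with population eigenvectors have been studied in detail for spiked models \cite{Paul,BKYY}, and at criticality for deformed Gaussian ensembles \cite{BaoW,BWZ}. Exact densities of sample eigenvectors appear in \cite{Sug,SW}. We need constants that are uniform over all spectra and sample sizes, so we prove the required estimates directly.

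\section{Projection Averaging with Any Local Sample Size}\label{sec:up}

\begin{theorem}\label{thm:up}
There are universal constants $c_0,C>0$ such that, if $\kappa\,\eg\ln(2d)\le c_0$, then
\[
\risk(\bar w)\le C\kappa\,\ec .
\]
Consequently, for all $m\ge1$ and $n\ge5$, we have $\risk(\bar w)\le C\kappa\,\eg\ln(2d)\le Cb^2\ln(2d)/(\delta^2mn)$.
\end{theorem}

The last expression is the centralized benchmark of \cite{GSS}, with the trace playing the role of the bound on squared norms.

\subsection{The coordinates of a local solution}

By rotating, we assume that $\Sigma$ is diagonal. The rows of $X$ are then $\sqrt{\lambda_j}z_j^\top$, with independent standard Gaussian vectors $z_j\in\R^n$. Let
\[
K=X^\top X=\sum_j\lambda_jz_jz_j^\top,\qquad K_{-j}=K-\lambda_jz_jz_j^\top .
\]
Let $\ell_{-j}$ and $y_{-j}$ be the leading eigenvalue and unit eigenvector of $K_{-j}$. Define
\[
x_j=\sqrt{\ell\lambda_j}\,u_j,\qquad T_j=\ell-\ell_{-j},\qquad g_j=z_j^\top y_{-j}\sim\mathcal N(0,1).
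\]
In the next lemma the $\lambda_j$ are arbitrary positive numbers, in any order and possibly tied.

\begin{lemma}\label{lem:coord}
For every $j$:
\begin{enumerate}
\item[(a)] $\E\ell\le N$ and $\E(N/\ell)^{9/4}\le C$. This part also holds for $d=1$.
\item[(b)] $\|x_j\|_q\le C_q/\eta_j$ for all $q\ge1$.
\item[(c)] If $\lambda_i\ge\lambda_j$ for some $i\ne j$, then $\|T_j\|_2\le C/\eta_j$.
\item[(d)] $\Pr(|x_j|\ge c/\eta_j)\ge c$.
\end{enumerate}
\end{lemma}

We prove it in the appendix. Since $u_j^2=\beta_jx_j^2/\ell$, H\"older's and Markov's inequalities give
\begin{equation}\label{eq:mom}
p_j:=\E u_j^2\asymp\pi_j,\qquad\E[u_1^2u_j^2]\le C\pi_1\pi_j .
\end{equation}
Note that $\pi_1=n\lambda_1/(\kappa N)$. For $j\ge2$ we have $\pi_j\le\beta_1\beta_j/(n\Delta_j^2)$ and $\beta_1\beta_j/\Delta_j^2=\lambda_1\lambda_j/(\lambda_1-\lambda_j)^2$. Hence
\begin{equation}\label{eq:local}
1-p_1\le\frac Cn\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}=Cm\,\ec .
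\end{equation}

We also record an integration by parts formula. Let $\partial_{ij}$ denote differentiation along the rotation $X\mapsto\exp(s(e_ie_j^\top-e_je_i^\top))X$ at $s=0$. It fixes $\ell$, and $\partial_{ij}u_i=u_j$, $\partial_{ij}u_j=-u_i$. Rotations preserve Lebesgue measure, and $X$ has density proportional to $e^{-\Tr(BS)/2}$. Thus
\begin{equation}\label{eq:rot}
\E[\partial_{ij}F]=(\beta_i-\beta_j)\,\E[S_{ij}F]
\end{equation}
whenever $F$ is an even polynomial in $u$ times a polynomially bounded measurable function of $\ell$.

\subsection{The eigengap of the expected projection}

Changing the sign of a row preserves the law of $X$. Therefore $P:=\E[uu^\top]=\mathrm{diag}(p_1,\dots,p_d)$. The estimate \eqref{eq:mom} does not control $p_1-p_j$ when $\pi_1$ and $\pi_j$ are comparable. The next lemma does.

\begin{lemma}\label{lem:gap}
For every $j\ge2$, we have $p_1-p_j\ge c\,\pi_1\Delta_j/\eta_j$.
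\end{lemma}

\begin{proof}
If $\pi_j\le c_1\pi_1$ for a small enough universal $c_1$, the claim follows from \eqref{eq:mom} and $\Delta_j\le\eta_j$. Since $\pi_j/\pi_1\le\eta_1/\eta_j$ by \eqref{eq:basic}, we may assume $\eta_j\le\eta_1/c_1$. Then also $\beta_j\le\beta_1/c_1$.

Let $R=(\ell I-S)^\dagger$, where $\dagger$ is the pseudo-inverse. We first show that, for any spectrum with $\lambda_1\ge\lambda_j$,
\begin{equation}\label{eq:curv}
\E[\ell u_j^2R_{jj}]\ge\frac{c\beta_j^2}{N\eta_j^3}.
\end{equation}
Let $v$ be the leading unit eigenvector of $S$ with row and column $j$ deleted, padded with a zero. For a suitable sign of $v$,
\[
(\ell I-S)v=T_jv-\sqrt{\ell_{-j}\lambda_j}\,g_je_j .
\]
Multiplying by $v^\top$ and by $u^\top$ gives $v^\top(\ell I-S)v=T_j$ and $T_j\,u^\top v=\sqrt{\ell_{-j}\lambda_j}\,g_ju_j$. By Cauchy--Schwarz, $R_{jj}T_j\ge(e_j^\top(I-uu^\top)v)^2=u_j^2(u^\top v)^2$. Therefore
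\[
\ell u_j^2R_{jj}\ge\frac{\beta_j^2\,x_j^6\,g_j^2\,\ell_{-j}}{\ell^2\,T_j^3}.
\]
Deleting $\lambda_j$ keeps the largest eigenvalue and at least half of the trace, so it changes $N$ by at most a constant factor. By Lemma \ref{lem:coord}(a,c), each of the events $\ell\le CN$, $\ell_{-j}\ge cN$, $T_j\le C/\eta_j$ and $|g_j|\ge c$ has probability as close to one as we wish, for suitable constants. Intersecting them with the event of Lemma \ref{lem:coord}(d) proves \eqref{eq:curv}.

Next, for a symmetric $H$, consider the flow $X\mapsto e^{sH/2}X$. Along it, $\ln\ell=\max_{\|y\|=1}\ln(y^\top X^\top e^{sH}Xy)$ is convex in $s$, with derivative $u^\top Hu$. So $u^\top Hu$ is nondecreasing. At $s=0$ we have $\dot u=\frac12R(HS+SH)u$, and so
\[
\frac{d}{ds}u^\top Hu=(Hu)^\top\big(2\ell R-(I-uu^\top)\big)Hu\ge\ell\,(Hu)^\top R\,Hu,
\]
because $\ell R\succeq I-uu^\top$. Fatou's lemma, applied to the nonnegative difference quotients, yields
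\begin{equation}\label{eq:flow}
\frac d{ds}\E[u^\top Hu]\Big|_{s=0}\ge\E[\ell\,(Hu)^\top R\,Hu].
\end{equation}

Now replace $(\lambda_1,\lambda_j)$ by $\sqrt{\lambda_1\lambda_j}\,(e^t,e^{-t})$ for $0<t\le t_0$, where $t_0$ gives the original spectrum. Let $D(t)=\E[u_1^2-u_j^2]$ in this model. For $H=e_1e_1^\top-e_je_j^\top$, the left side of \eqref{eq:flow} is $D'(t)$. For $H=e_1e_j^\top+e_je_1^\top$, differentiating the density shows that it is $(\beta_1(t)+\beta_j(t))\E[u_1u_jS_{1j}]$. By \eqref{eq:rot} with $F=u_1u_j$, this equals $D(t)\coth t$. Adding the two inequalities gives
\[
D'(t)+D(t)\coth t\ge\E[\ell(u_1^2+u_j^2)(R_{11}+R_{jj})]\ge\frac{c\beta_j(t)^2}{N(t)\eta_j(t)^3}.
\]

We have $\beta_1\le\beta_j(t)\le\beta_j$, and $N(t)\le2N$ by \eqref{eq:basic}. Moreover, $\phi$ solves $\sum_i(\lambda_i\phi/(1-\lambda_i\phi))^2=n$, and each summand is convex in $\ln\lambda_i$ and increasing in $\phi$. Hence $\phi(t)\ge\phi$, and so $\eta_j(t)\le\eta_j$. Multiplying by $\sinh t$ and integrating, we obtain
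\[
p_1-p_j=D(t_0)\ge\frac{c\beta_1^2}{N\eta_j^3}\tanh\frac{t_0}2\ge\frac{c\beta_1^2}{N\eta_j^3}\cdot\frac{\Delta_j}{2(\beta_1+\beta_j)}.
\]
The lemma follows because $\eta_j\asymp\eta_1$ and $\beta_j\asymp\beta_1$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $A=\bar P-P$, $D_j=p_1-p_j$ and $D_*=\min_{j\ge2}D_j>0$. Suppose that $\|A\|\le D_*/4$. The leading eigenvalue $\bar\lambda$ of $\bar P$ then satisfies $\bar\lambda-p_j\ge3D_j/4$. Write $w_\perp=\bar w-\bar w_1e_1$. The equations $(\bar\lambda-p_j)\bar w_j=A_{j1}\bar w_1+(Aw_\perp)_j$ give
\[
\|w_\perp\|\le\frac43\Big(\sum_{j\ge2}\frac{A_{j1}^2}{D_j^2}\Big)^{1/2}+\frac13\|w_\perp\|,
\qquad\text{so}\qquad\|w_\perp\|^2\le4\sum_{j\ge2}\frac{A_{j1}^2}{D_j^2}.
\]
By \eqref{eq:mom} and Lemma \ref{lem:gap},
\[
\E\sum_{j\ge2}\frac{A_{j1}^2}{D_j^2}\le\frac Cm\sum_{j\ge2}\frac{\pi_j\eta_j^2}{\pi_1\Delta_j^2}=\frac Cm\cdot\frac{\eta_1^2}{\beta_1^2}\sum_{j\ge2}\frac{\beta_1\beta_j}{\Delta_j^2}=C\kappa\,\ec .
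\]
It remains to show that $\Pr(\|A\|>D_*/4)\le C\kappa\,\ec$.

If $p_1\ge3/4$, then $D_*\ge1/2$. By Markov's inequality and \eqref{eq:local}, the probability is at most $64\,\E\|A\|_F^2\le128(1-p_1)/m\le C\ec$. This suffices since $\kappa\ge1/4$.

If $p_1<3/4$, then $m\eg\ge c$ by \eqref{eq:local}. We use the matrix Bernstein inequality \cite{Tropp}: independent centered symmetric $d\times d$ matrices with $\|A_i\|\le1$ and $\|\sum_i\E A_i^2\|\le\nu$ satisfy $\Pr(\|\sum_iA_i\|\ge t)\le2d\exp(-t^2/(2\nu+2t/3))$. With $\nu=mp_1$ and $t=mD_*/4$, our probability is at most $2d\exp(-cmD_*^2/p_1)$.

Put $r=\sum_{j\ge2}\lambda_j/\lambda_1$. The ratio $\Delta_j/\eta_j$ is smallest at $j=2$, and $\eta_1^2/\Delta_2^2=\kappa\lambda_2^2/(n\delta^2)$. Therefore
\[
\frac{p_1}{D_*^2}\le\frac C{\pi_1}\Big(1+\frac{\eta_1^2}{\Delta_2^2}\Big)\le C\kappa\Big(1+\frac rn\Big)\Big(1+\frac{\kappa\lambda_2^2}{n\delta^2}\Big)\le C\kappa(1+4m\eg)\le C\kappa m\eg .
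\]
The third inequality uses $m\eg=r\lambda_1^2/(n\delta^2)$, $\kappa\le n$ and $\kappa\lambda_2^2\le(1+r)\lambda_2^2\le2r\lambda_1^2$. The probability is thus at most $2d\exp(-c/(\kappa\eg))$. For small enough $c_0$, this is at most $C\kappa\eg/d\le C\kappa\,\ec$.

The final assertion of the theorem follows from $\risk\le1$ and $\kappa\le b/\lambda_1$.
\end{proof}

\section{Lower Bounds for Arbitrary Aggregation Rules}

\begin{theorem}\label{thm:low}
Fix the spectrum $\Lambda$, and let $\Sigma=O\Lambda O^\top$ for a uniformly random orthogonal matrix $O$. For every $m$ and every aggregation rule $w$, which may depend on $\Lambda$,
\[
\E_O\,\risk(w)\ge c\min\{1,\kappa\,\ec\}.
\]
\end{theorem}

The main step is to show that a local eigenpair keeps at most a $C/\kappa$ fraction of the relevant Fisher information of its sample.

\subsection{The information in a local solution}

We begin with the density of $(\ell,u)$ for a general $B\succ0$. Write $X=\sqrt\ell\,uy^\top+X'$, where $y$ is the leading right singular vector and $X'$ maps $y^\perp$ to $u^\perp$. Variations $du,dy$ change the two off-diagonal blocks of $X$ by $\sqrt\ell\,du-X'dy$ and $\sqrt\ell\,dy-X'^\top du$. The Jacobian is therefore a function of $\ell$ times $\det(\ell I-X'X'^\top)$, on the domain $X'X'^\top\prec\ell I$.

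Let $B_u$ be the compression of $B$ to $u^\perp$, so that $\det B_u=\det B\cdot u^\top\Sigma u$. Let $\detp A$ equal $\det A$ if $A\succ0$, and zero otherwise. Substituting $Z=B_u^{1/2}X'$, we find that $(\ell,u)$ has density
\begin{equation}\label{eq:dens}
\begin{split}
f_B(\ell,u)&=c_{n,d}(\ell)\,(\det B)^{-1/2}\,(u^\top\Sigma u)^{-(n+1)/2}\,e^{-\ell u^\top Bu/2}\,\Psi(B),\\
\Psi(B)&=\E_0\detp(B_u-ZZ^\top/\ell).
\end{split}
\end{equation}
Here $c_{n,d}$ does not depend on $B$, and under $\E_0$ the $(d-1)\times(n-1)$ matrix $Z$ is standard Gaussian. The true conditional law of $Z$ given $(\ell,u)$ is this Gaussian law weighted by $\detp(B_u-ZZ^\top/\ell)$.

The function $\Psi$ is positive and smooth, since $f_B$ is a marginal of a Gaussian exponential family. Its integrand, including the Gaussian density, is jointly log-concave in $(B,Z)$. Marginals of log-concave functions are log-concave \cite{Pre}, so $\Psi$ is log-concave. Let $M=(B_u-ZZ^\top/\ell)^{-1}$, extended by $Mu=0$. Then
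\[
\nabla\ln\Psi=\bar M:=\E[M\mid\ell,u]\succeq0 .
\]
From now on we evaluate everything at $\Sigma=\Lambda$.

\begin{lemma}\label{lem:M}
For all $i,j$, we have $\E[\bar M_{ii}\bar M_{jj}]\le C\lambda_i\lambda_j\beta_1^2/\eta_1^2$.
\end{lemma}

\begin{proof}
Let $\sigma>0$ solve $\Tr((\ell+\sigma)I-K)^{-1}=\beta_1$. It suffices to prove
\begin{equation}\label{eq:two}
\E\sigma^2\le C/\eta_1^2\qquad\text{and}\qquad\bar M\preceq12\,\beta_1\,\E[\sigma\mid\ell,u]\,\Sigma .
\end{equation}

For the first claim, append an independent row with index $0$ and $\lambda_0=\lambda_1$. The leading eigenvalue increases by $T_0$, and $T_0\ge\sigma$ exactly when $z_0^\top((\ell+\sigma)I-K)^{-1}z_0\ge\beta_1$. Given $K$, this says that a Gaussian quadratic form is at least its mean. A centered Gaussian quadratic form $Q$ satisfies $\E Q^4\le15(\E Q^2)^2$, so $\Pr(Q\ge0)\ge(\E|Q|)^2/(4\E Q^2)\ge1/60$. Hence $\E\sigma^2\le60\,\E T_0^2$. Appending a row decreases $\phi$, so Lemma \ref{lem:coord}(c) gives the claim.

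For the second claim, condition on $(\ell,u)$ and use an eigenbasis of $B_u$. Its eigenvalues satisfy $\mu_k\ge\beta_1$. In this basis $\bar M$ is diagonal, by the sign symmetry of the rows $\xi_k^\top$ of $Z$. Fix $k$ and condition also on the other rows. Put
\[
K'=\sum_{i\ne k}\xi_i\xi_i^\top/\mu_i,\qquad G_s=((\ell+s)I-K')^{-1},\qquad Y_s=\mu_k-\xi_k^\top G_s\xi_k .
\]
Here $K'\prec\ell I$. By the matrix determinant lemma, the $k$th diagonal entry of $M$ is $1/Y_0$, and the weight on $\xi_k$ is proportional to $(Y_0)_+$. The conditional expectation of this entry is therefore $1/\E_0[Y_0\mid Y_0>0]$.

Choose $s>0$ with $1/s+\Tr G_s=\mu_k$, so that $\E_0Y_s=1/s$. The function $F(a)=\Pr_0(Y_s>a)$ is log-concave, again by \cite{Pre}. Since $F(Y_s)$ is uniform on $[0,1]$, Jensen's inequality gives $F(1/s)\ge1/e$. With $a=1/(2s)$, log-concavity then yields
\[
F(a)-F(2a)\ge\frac{F(a)}{F(0)}\big(F(0)-F(a)\big)\ge e^{-1}\big(F(0)-F(a)\big).
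\]
The vector $G_s^{1/2}\xi_k$ has density proportional to $\exp(-\zeta^\top G_0^{-1}\zeta/2-s\|\zeta\|^2/2)$ at $\zeta$. So the law of $Y_0$ is the law of $Y_s$ reweighted by $e^{-sY_s/2}$. It follows that
\[
{\Pr}_0(a<Y_0\le2a)\ge e^{-3/2}\,{\Pr}_0(0<Y_0\le a),
\]
and hence $\E_0[Y_0\mid Y_0>0]\ge a/(1+e^{3/2})\ge1/(12s)$.

Finally we compare $s$ with $\sigma$. The spectrum of $K$ consists of $\ell$ and the spectrum of $K'+\xi_k\xi_k^\top/\mu_k$. Thus $\Tr((\ell+s)I-K)^{-1}\ge\mu_k\ge\beta_1$, which gives $s\le\sigma$. Since $t\Tr((\ell+t)I-K)^{-1}$ is nondecreasing in $t$, we get $s\mu_k\le\sigma\beta_1$. Altogether $\bar M\preceq12\beta_1\E[\sigma\mid\ell,u]B_u^{-1}$. This proves \eqref{eq:two}, because $B_u^{-1}$, extended by zero, equals $\Sigma-\Sigma uu^\top\Sigma/(u^\top\Sigma u)\preceq\Sigma$.
\end{proof}

For $j\ge2$ let $H=e_1e_j^\top+e_je_1^\top$, and let $\partial_H$ denote differentiation of $B$ in direction $H$. The Fisher information of the whole local sample in this direction is $\mathrm{Var}(S_{1j})=n\lambda_1\lambda_j$.

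\begin{lemma}\label{lem:fisher}
We have $\mathcal I_j:=\E(\partial_H\ln f_B)^2\le Cn\lambda_1\lambda_j/\kappa$.
\end{lemma}

\begin{proof}
For a marginal of a Gaussian exponential family we may differentiate under the integral. So scores have mean zero, and $\mathcal I_j=-\E\,\partial_H^2\ln f_B$. Let $a_i=\lambda_iu_i^2/(u^\top\Sigma u)$. Using \eqref{eq:dens}, the concavity of $\ln\det$, and $\partial_H^2\Sigma=2\Sigma H\Sigma H\Sigma$, we get
\begin{equation}\label{eq:hess}
-\partial_H^2\ln f_B\le(n+1)\lambda_1\lambda_j(a_1+a_j)-\partial_H^2\ln\Psi .
\end{equation}
The score in the direction $e_ie_i^\top$ is $\frac12\lambda_i((n+1)a_i-1)-\frac12\ell u_i^2+\bar M_{ii}$. It has mean zero and $\bar M_{ii}\ge0$. By Lemma \ref{lem:coord}(b) and \eqref{eq:basic},
\begin{equation}\label{eq:a}
(n+1)\,\E a_i\le1+\beta_i^2\,\E x_i^2\le C\beta_1^2/\eta_1^2 .
\end{equation}

To bound the last term of \eqref{eq:hess}, let $\chi=\E[M_{11}M_{jj}-M_{1j}^2\mid\ell,u]$. Adding a multiple of the compression of $H$ to a positive definite matrix creates at most one nonpositive eigenvalue. On such matrices $\detp\ge\det$. Keeping only those $Z$ with $B_u-ZZ^\top/\ell\succ0$, we obtain
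\[
\Psi(B+sH)\ge\Psi(B)\,\E[\det(I+sMH)\mid\ell,u]=\Psi(B)\,(1+2s\bar M_{1j}-s^2\chi),
\]
with equality at $s=0$. Hence $\partial_H^2\Psi\ge-2\chi\Psi$. In the same way, for $s_1,s_j>0$,
\[
s_1s_j\chi\le\frac{\Psi(B+s_1e_1e_1^\top+s_je_je_j^\top)}{\Psi(B)}\le\exp(s_1\bar M_{11}+s_j\bar M_{jj}),
\]
where the second inequality is log-concavity. Taking $s_i=1/\bar M_{ii}$ gives $\chi\le e^2\bar M_{11}\bar M_{jj}$. Therefore
\[
-\partial_H^2\ln\Psi\le4\bar M_{1j}^2+2\chi\le19\,\bar M_{11}\bar M_{jj}.
\]
Now take expectations in \eqref{eq:hess}, and use \eqref{eq:a}, Lemma \ref{lem:M} and $\beta_1^2/\eta_1^2=n/\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We follow the equivariance argument of \cite{Wahl}. Symmetrize the rule: draw a uniform orthogonal matrix, apply it to all the $u^{(i)}$, run the rule, and apply its inverse to the output. Let $\tilde w$ be the result, and let $Q(\Sigma)=\E_\Sigma[\tilde w\tilde w^\top]$. Then $Q(V\Sigma V^\top)=VQ(\Sigma)V^\top$ for all orthogonal $V$. With $Q=Q(\Lambda)$, the quantity to be bounded is $1-Q_{11}=\sum_{j\ge2}Q_{jj}$.

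Differentiate the $(1,j)$ entry of this relation along $V=\exp(s(e_1e_j^\top-e_je_1^\top))$ at $s=0$. The right side gives $Q_{jj}-Q_{11}$. On the left side $B$ moves with velocity $\Delta_jH$, so we get the expectation of $\tilde w_1\tilde w_j$ times a score of variance $m\Delta_j^2\mathcal I_j$. By Cauchy--Schwarz,
\[
(Q_{11}-Q_{jj})^2\le m\Delta_j^2\,\mathcal I_j\,Q_{jj}.
\]
If $Q_{11}<3/4$ we are done. Otherwise the left side is at least $1/4$, and Lemma \ref{lem:fisher} gives $Q_{jj}\ge c\kappa\beta_1\beta_j/(mn\Delta_j^2)$. Summing over $j\ge2$ completes the proof.
\end{proof}

\subsection{Aggregation can fail without Gaussianity}

The following example shows that boundedness and sign symmetry do not suffice for Theorem \ref{thm:up}, whichever rule is applied to the eigenvectors.

\begin{theorem}\label{thm:non}
For every sufficiently large $n$ there are three distributions on the unit ball of $\R^3$, invariant under sign changes of the coordinates and with eigengap at least $c/\sqrt n$, with the following property. For every $m$, every rule that sees only $u^{(1)},\dots,u^{(m)}$ has risk at least $2/3$ under one of them.
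\end{theorem}

\begin{proof}
Let $0<\theta<1/4$ and $0<a\le1$, and let $\rho$ be uniform on $[0,1]$. A sample is $\pm\sqrt{a\rho}\,e_1$ with probability $1-2\theta$, and is $\pm\sqrt\rho\,e_2$ or $\pm\sqrt\rho\,e_3$ with probability $\theta$ each, with a uniform sign. Then $S$ is diagonal, and $q(a)=\Pr(u=\pm e_1)$ is continuous in $a$. By the law of large numbers, $q(1)\to1$ as $n\to\infty$.

At $a_0=\theta(1+n^{-1/2})/(1-2\theta)$, consider the three variables $(S_{ii}-n\theta/2)/\sqrt{n\theta/3}$. As $n\to\infty$ and then $\theta\to0$, the central limit theorem shows that the first tends to zero and the other two tend to independent standard Gaussians. So $q(a_0)\to1/4$.

For a fixed small $\theta$ and all large $n$, some $a\in[a_0,1]$ therefore has $q(a)=1/3$. Then $u$ is uniform on $\{\pm e_1,\pm e_2,\pm e_3\}$, while $v_1=e_1$ and the eigengap is at least $\theta/(2\sqrt n)$. Cyclic shifts of the coordinates give three distributions with the same law of $u$ and with $v_1=e_1,e_2,e_3$. The three risks of any rule sum to $2$.
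\end{proof}

\appendix
\section{Proofs Omitted from Section \ref{sec:up}}

We prove Lemma \ref{lem:coord} after three preparatory steps. The eigenvalues are not assumed to be ordered or distinct.

\subsection{Varying one eigenvalue}

Fix $j$, and replace $\beta_j$ by $t>0$ while keeping all the $z_i$. Write $\ell(t)$ and $x(t)$ for the resulting values of $\ell$ and $|x_j|$. Almost surely $g_j\ne0$. Then $\ell(t)$ is the unique solution above $\ell_{-j}$ of
\[
z_j^\top Gz_j=t,\qquad G=(\ell(t)I-K_{-j})^{-1}.
\]
The leading eigenvector of $K$ is proportional to $Gz_j$, so $x(t)=1/\|Gz_j\|$. Differentiating, and using $\|Gz_j\|\ge|g_j|\,\|G\|$, we get
\begin{equation}\label{eq:one}
\ell'(t)=-x(t)^2,\qquad0\le\Big(\frac1{x(t)}\Big)'=\frac{z_j^\top G^3z_j}{\|Gz_j\|^3}\le\frac1{|g_j|}.
\end{equation}
In particular, $x(t)$ decreases and $\ell(t)$ is convex. Both tend to infinity as $t\to0$.

\subsection{Comparing two rows}

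\begin{lemma}\label{lem:pair}
If $\Delta=\beta_j-\beta_i>0$, then $\|T_j\|_q\le C_q/\Delta$ and $\|x_j^2\|_q\le C_q/\Delta^2$.
\end{lemma}

\begin{proof}
Condition on $K''=K-\lambda_iz_iz_i^\top-\lambda_jz_jz_j^\top$, and let $G(a)=(aI-K'')^{-1}$. Choose $\zeta>\|K''\|$ with $\Tr G(\zeta)=\bar\beta:=(\beta_i+\beta_j)/2$. Fix $s>0$.

The event $\ell_{-j}<\zeta-s$ requires $\zeta-s>\|K''\|$ and $z_i^\top G(\zeta-s)z_i<\beta_i$. By the exponential Markov inequality, its probability is at most
\[
e^{s\beta_i/2}\det(I+sG(\zeta-s))^{-1/2}=\exp\Big(\frac{s\beta_i}2-\frac12\int_{\zeta-s}^\zeta\Tr G(a)\,da\Big)\le e^{-s\Delta/4}.
\]
Suppose now that $\ell_{-j}\ge\zeta-s$, and let $A=((\ell_{-j}+2s)I-K_{-j})^{-1}$. Its largest eigenvalue is $1/(2s)$. By interlacing, its $(k+1)$th largest eigenvalue is at most the $k$th largest eigenvalue of $G(\zeta+s)$. The event $T_j>2s$ means that $z_j^\top Az_j>\beta_j$. Its conditional probability is at most
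\[
e^{-s\beta_j/2}\det(I-sA)^{-1/2}\le\sqrt2\exp\Big(-\frac{s\beta_j}2+\frac12\int_\zeta^{\zeta+s}\Tr G(a)\,da\Big)\le\sqrt2\,e^{-s\Delta/4}.
\]
Thus $\Pr(T_j>2s)\le3e^{-s\Delta/4}$, which proves the first bound. By \eqref{eq:one}, $x_j^2\le(2/\Delta)(\ell(\bar\beta)-\ell_{-j})$. The second bound follows by applying the first with $\bar\beta$ in place of $\beta_j$.
\end{proof}

\subsection{A differential identity}

For $0<t<\min_{i\ne j}\beta_i$, define
\[
\Phi_j(t)=\frac nt+\sum_{i\ne j}\frac1{\beta_i-t},\qquad\Gamma(t)=\sum_{i\ne j}\frac{\beta_ix_i^2}{t(\beta_i-t)},\qquad\gamma(t)=\sum_{i\ne j}\frac{\beta_i}{t(\beta_i-t)^3},
\]
where the $x_i$ are computed with $\beta_j$ replaced by $t$. Lemma \ref{lem:pair} gives
\begin{equation}\label{eq:Gam}
\|\Gamma(t)\|_q\le C_q\gamma(t).
\end{equation}

\begin{lemma}\label{lem:ode}
For bounded measurable $f$ and an integer $k\ge1$, with $\ell=\ell(t)$ and $x=x(t)$,
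\[
2\frac d{dt}\E[f(\ell)x^{2k}]=\E\Big[\Big(\Phi_j(t)-\frac{2k}t-\ell\Big)f(\ell)x^{2k}\Big]-(2k-1)\,\E[f(\ell)x^{2k-2}\Gamma(t)].
\]
\end{lemma}

\begin{proof}
Let $a=\sqrt\ell\,u$, viewed as a function of $X$. Differentiating the density of $X$ in $t$ gives
\[
2\frac d{dt}\E[fa_j^{2k}]=\E[(n/t-S_{jj})fa_j^{2k}].
\]
The eigenvector equation gives $S_{jj}a_j=\ell a_j-\sum_{i\ne j}S_{ij}a_i$. By \eqref{eq:rot} with $F=fa_ia_j^{2k-1}$,
\[
\E[fS_{ij}a_ia_j^{2k-1}]=\frac{\E[f\cdot(a_j^{2k}-(2k-1)a_i^2a_j^{2k-2})]}{\beta_i-t}.
\]
Combine these three equations, and substitute $a_j^2=tx^2$ and $a_i^2=\beta_ix_i^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:coord}}

\begin{proof}[Proof of (a)]
We use Gordon's comparison \cite{Gor}. Let $Z$ have rows $z_j^\top$. Then
\[
\ell=\max_{a\in\R^d,\ \|y\|=1}\big(2a^\top Zy-a^\top Ba\big).
\]
Let $g_0\in\R$, $g\in\R^d$ and $g'\in\R^n$ be independent standard Gaussians. The processes $a^\top Zy+g_0\|a\|$ and $g^\top a+\|a\|\,g'^\top y$ have equal variances. The covariance of the first exceeds that of the second by $(\|a\|\|a'\|-a^\top a')(1-y^\top y')\ge0$. The Sudakov--Fernique inequality \cite{Vit} states that, of two Gaussian processes with equal means, the one with smaller mean-square increments has the smaller expected supremum. After removing $g_0$ by Jensen's inequality, we obtain
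\[
\E\ell\le\E\max_a\big(2g^\top a+2\|a\|\|g'\|-a^\top Ba\big)\le\E\Big[\frac{\|g'\|^2}\phi+g^\top(B-\phi I)^{-1}g\Big]=N .
\]

Next, $2\ell\ge\max_j\lambda_j\|z_j\|^2+\Tr K/n$. By \eqref{eq:basic}, $4\ell/N$ is thus at least a fixed convex combination of the variables $\|z_j\|^2/n$. Jensen's inequality gives $\E(N/\ell)^{9/4}\le C\,\E(n/\|z_1\|^2)^{9/4}$, which is bounded uniformly over $n\ge5$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\eta=\min_i\eta_i$. If $\eta_j\ge2\eta$, Lemma \ref{lem:pair} applies with $\Delta\ge\eta_j/2$. Otherwise, let $t_*=\phi+\eta/2$. Since $x(t)$ decreases, it suffices to show that $A:=\E x(t_*)^{2k}\le C_k\eta^{-2k}$ for each integer $k\ge1$.

\emph{Scales.} Put $V=n/\phi^3+\sum_i\eta_i^{-3}$ and $\tau=V^{-1/3}/4$, so that $4\tau\le\min\{\phi,\eta\}$. For $|t-\phi|\le2\tau$, equation \eqref{eq:breg} places $\Phi(t)-N$ between $\frac23V(t-\phi)^2$ and $2V(t-\phi)^2$. So $\Phi(t)\le N+1/(8\tau)$ on this interval, and $\Phi(\phi+2\tau)\ge N+1/(24\tau)$. Let $h=\Phi(t_*)-N$ and $\rho=\eta/\tau\ge4$. Then
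\begin{equation}\label{eq:h}
\tau h\ge\rho/96,\qquad\gamma(t_*)\le16h/\eta^2 .
\end{equation}
The first inequality follows from convexity of $\Phi$. The second follows from \eqref{eq:breg} and $\beta_i-t_*\ge\eta_i/2$.

\emph{A tail bound at $t=\phi$.} For $r\ge-(k+1)$, let $f$ be the indicator of the interval $[N+r/\tau,\,N+(r+1)/\tau)$, and let $Q(t)=\E[f(\ell(t))x(t)^2]$. By \eqref{eq:one}, $\int_0^\infty Q\le1/\tau$. Hence $Q(t_0)\le\tau^{-2}$ for some $t_0\in[\phi-2\tau,\phi-\tau]$. Since $\Phi_j\le\Phi$ and $\Gamma\ge0$, Lemma \ref{lem:ode} gives $2Q'\le(1/8-r)Q/\tau$ on $[t_0,\phi]$. Therefore
\begin{equation}\label{eq:tail}
Q(\phi)\le C_k\tau^{-2}e^{-r/2}.
\end{equation}

\emph{Moments at $t=t_*$.} Let $L=N+h/2-(4k+2)/\eta$. Then $\Phi_j(t_*)-2k/t_*\ge L+h/2$. Apply Lemma \ref{lem:ode} with $f=1$. Its left side is nonpositive, so H\"older's inequality, \eqref{eq:Gam} and \eqref{eq:h} give
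\begin{equation}\label{eq:A}
\frac h2A\le\E[(\ell(t_*)-L)_+x(t_*)^{2k}]+C_k\frac h{\eta^2}A^{1-1/k}.
\end{equation}
By \eqref{eq:one}, $\ell(\phi)\ge\ell(t_*)+\eta x(t_*)^2/2$ and $x(\phi)\ge x(t_*)$. The expectation in \eqref{eq:A} is thus at most $(2/\eta)^{k-1}\E[(\ell(\phi)-L)_+^kx(\phi)^2]$. Sum \eqref{eq:tail} over consecutive intervals, starting from $r=\tau(L-N)\ge\tau h/2-(k+1)$. This bounds the expectation by
\[
C_k\eta^{1-k}\tau^{-k-2}e^{-\tau h/4}\le C_k\eta^{-2k-1}\rho^{k+2}e^{-\rho/384}\le C_kh\eta^{-2k},
\]
where we used $h\ge1/(6\eta)$, a consequence of \eqref{eq:h}. So $A\le C_k(\eta^{-2k}+\eta^{-2}A^{1-1/k})$. As $A$ is finite, $A\le C_k\eta^{-2k}$.
\end{proof}

\begin{proof}[Proof of (c)]
By \eqref{eq:one}, $T_j\le\eta_jx_j^2+(\ell(\beta_j+\eta_j)-\ell_{-j})$. Bound the first term by (b), and the second by Lemma \ref{lem:pair} with $\Delta\ge\eta_j$.
\end{proof}

\begin{proof}[Proof of (d)]
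Let $s=C_0\eta_j$, where $C_0$ is a large universal constant. If $s>\phi/4$, then $\beta_j\le(4C_0+1)\eta_j$. Integrating \eqref{eq:one} from zero gives $|x_j|\ge|g_j|/\beta_j$, which proves the claim. So assume $s\le\phi/4$, and let $t_1=\phi-s$. We show that $x(t_1)$ is large with constant probability, and then return to $\beta_j$ using \eqref{eq:one}.

The function $W(t)=\Phi_j(t)-\Phi_j(\phi)$ is convex and decreasing on $(0,\phi]$. By \eqref{eq:breg},
\begin{equation}\label{eq:W}
W(t)=\frac{\phi-t}{\eta_j^2}+\frac{(\phi-t)^2}t\Big(\frac1{\eta_j^2}+\sum_{i\ne j}\frac{\beta_i}{(\beta_i-t)\eta_i^2}\Big).
\end{equation}
Let $h=W(t_1)$. Then $h\ge C_0/\eta_j=C_0^2/s$. For $t\le t_1$, the value $W(t)$ is at least each of $h$, $C_0^2/t$ and $(\phi-t)^2\gamma(t)$.

\emph{The second moment.} Let $a=\E x(t_1)^2$ and $L=\Phi_j(\phi)+h/4$. Define $Q(t)=\E[x(t)^2\mathbf 1\{\ell(t)<L\}]$. If $C_0^2\ge8$, then $\Phi_j(t)-2/t-L\ge W(t)/2$ for $t\le t_1$. Lemma \ref{lem:ode} and \eqref{eq:Gam} give $2Q'\ge WQ/2-C\gamma$, so
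\[
Q(t)\le\frac{4Q'(t)}{W(t)}+\frac C{(\phi-t)^2},
\]
with $C$ independent of $C_0$. Integrate over $(t',t_1)$ and let $t'\to0$. Since $Q\ge0$ and $1/W$ increases, integration by parts bounds the integral of $Q'/W$ by $Q(t_1)/h\le a/h$. Together with \eqref{eq:one}, this gives
\[
L-\E\ell(t_1)\le\E(L-\ell(t_1))_+=\int_0^{t_1}Q(t)\,dt\le\frac{4a}h+\frac Cs .
\]
On the other hand, convexity and (a) give $\E\ell(t_1)\le N+(\beta_j-t_1)a\le\Phi_j(\phi)+1/\eta_j+2sa$. Therefore
\[
h\Big(\frac14-\frac1{C_0}-\frac C{C_0^2}\Big)\le a\Big(2s+\frac4h\Big)\le3sa .
\]
For large enough $C_0$ we conclude that $a\ge h/(24s)\ge1/(24\eta_j^2)$.

\emph{The fourth moment.} Let $\phi'<t_1$ be the value of $\phi$ for the spectrum in which $\beta_j$ is replaced by $t_1$. It satisfies $(t_1-\phi')^{-2}=-W'(\phi')$. If $t_1-\phi'\ge s$, this quantity is at most $s^{-2}\le h/s$. Otherwise, convexity and \eqref{eq:W} bound it by
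\[
-W'(\phi-2s)\le W(\phi-3s)/s\le27h/s .
\]
Part (b), applied to the modified spectrum, now gives $\E x(t_1)^4\le C(h/s)^2\le Ca^2$.

By the Paley--Zygmund inequality, $x(t_1)^2\ge a/2$ with probability at least a universal $c_1>0$. With probability at least $c_1/2$ we also have $|g_j|\ge c_1/2$. On this event, \eqref{eq:one} gives
\[
\frac1{|x_j|}\le\frac1{x(t_1)}+\frac{s+\eta_j}{|g_j|}\le C\eta_j .\qedhere
\]
\end{proof}

\end{document}
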